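# Descriptors in Open Multi-Agent Systems: Evolution without Contraction and Sharp Disagreement Estimates for Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open multi-agent system is one that agents join and leave while it operates. Monnoyer de Galland, Martin, Gerencsér and Hendrickx showed that its expected descriptors obey a linear ODE, provided that they are non-negative, that events act on them non-expansively, and that the rates are locally summable. We remove these three hypotheses. For descriptors with affine expected jumps, the ODE holds almost everywhere up to any time at which they are integrable. It holds in the classical sense under a sharp condition on the initial rate, which is automatic when the initial size is bounded.

We then study all-to-all pairwise gossip with i.i.d. arrival values of finite variance. For every schedule of arrivals and departures that is oblivious to the values and interactions, we determine the expected disagreement within a factor $1-1/n$, where $n$ is the current size. For Poisson arrivals and exponential lifetimes we compute its limit exactly, which proves and sharpens a bound previously suggested by simulations. We also obtain large-population limits for lifetimes of any finite-mean distribution and for the worst oblivious choice of the leaving agents.

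## 1 Introduction

Peer-to-peer networks, fleets of vehicles and social groups renew their members while they compute, move or deliberate. When this renewal is as fast as the interactions, the state keeps changing dimension and never converges. One then follows *descriptors*, a few scalar quantities that make sense at every size. The standard example is the disagreement $\Delta$ among agents performing pairwise gossip [2].

Monnoyer de Galland, Martin, Gerencsér and Hendrickx [1] developed this method for Markov jump processes with unbounded dimension and rates. Their Theorem 1 gives an ODE for the expected descriptors. It requires non-negative descriptors, a common norm in which all events are non-expansive, a uniform initial bound, and finite total rates within distance two of each size.

They apply it to gossip with arrival rate $\lambda_a$, departure rate $n\lambda_d$, gossip rate $n\lambda_g$ and arrival variance $\sigma^2$. With $\bar n=\lambda_a/\lambda_d$ and $\gamma=\lambda_g/\lambda_d$, their Theorem 3 and Corollary 2 give
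$$\lim_{t\to\infty}\mathbb E\Delta\le \frac{1-e^{-\bar n}}{\gamma}\,\sigma^2. \tag{1}$$
Their simulations suggest that the denominator can be replaced by $1+\gamma$, which they leave unproved. They also raise the relaxation of their assumptions, and departures that are not uniformly random.

### 1.1 Contribution

In Section 3 we establish the ODE for signed descriptors and arbitrary affine events, with no restriction on the incoming rates (Theorem 1). Classical differentiability follows from an integrability condition weighted by the initial rate, and no sublinear weight suffices (Proposition 1). For bounded initial size, the weak derivative in [1, Proposition 1] becomes a classical one.

Section 4 concerns all-to-all gossip with i.i.d. arrival values. Theorem 2 bounds the expected disagreement from both sides, with optimal factors, for every oblivious schedule. The schedule need not be Markovian and departures need not be uniform.

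In the setting of (1), Theorem 3 gives the exact limit and shows that
$$\Big(1-\frac{8}{\bar n^2}\Big)B\le\lim_{t\to\infty}\mathbb E\Delta\le B,\qquad B:=\frac{(1-e^{-\bar n})\,\sigma^2}{1+\gamma+\frac{2+\gamma}{2\bar n}}. \tag{2}$$
The upper bound is stronger than the one suggested in [1], and the relative gap in (2) does not depend on $\gamma$. Theorem 4 treats general lifetimes and worst-case oblivious departures in large populations.

### 1.2 Other related works

Descriptors for open gossip originate with Hendrickx and Martin [3, 4], in discrete time. The authors of [1] point to Proposition 4.18 of the thesis [5] for a technique giving tighter upper bounds. We have not compared $B$ with that proposition, but Theorem 3 identifies the quantity being bounded. Vizuete and Hendrickx [6] give upper bounds for consensus on graphs sampled from graphons, with bounded size and uniform departures. Lower bounds for tracking the average at fixed size appear in [7].

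Our proof of Theorem 1 starts from Feller's last-jump equation [8], in the generality given by Feinberg, Mandava and Shiryaev [9]. The almost-everywhere part of the theorem is a direct consequence of that equation. Our addition is the regularity at every time, for unbounded functions and without drift conditions such as those of [10]. It adapts a monotonicity argument that is classical for transition matrices [11]. Solving a three-term recurrence by a continued fraction is also classical [12].

## 2 System description and preliminaries

### 2.1 Schedules and interactions

Agent $i$ is present during $[\alpha_i,\delta_i)$, where $0\le\alpha_i<\delta_i\le\infty$. Finitely many agents arrive in any bounded interval. Let $\mathcal N(t)$ be the set of agents present and $n(t)=|\mathcal N(t)|$. Simultaneous changes are processed one at a time, departures first.

A *schedule* consists of all the pairs $(\alpha_i,\delta_i)$ and of a gossip intensity $g(t)\ge0$ that is constant between changes of $\mathcal N$. It may be random. Conditionally on the schedule, the system evolves as follows.

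(a) Each agent enters with a value $x_i$. These values are i.i.d., with a fixed law of mean $0$ and variance $\sigma^2\in(0,\infty)$.

(b) Independently of these values, gossip steps occur at Poisson rate $n(t)g(t)$. Each step draws $i,j\in\mathcal N(t)$ uniformly and independently, and replaces $x_i$ and $x_j$ by their average.

A schedule is thus always *oblivious*: it cannot react to the values or to the gossip steps.

Its *timeline* $\mathcal T$ records $g$ and the times of all arrivals and departures, but not who leaves. Departures are *uniform* if, given $\mathcal T$ and the earlier choices, each leaving agent is uniform among those present. Every non-explosive gossip model of [1, Section 2] is of this form.

### 2.2 Descriptors

We use the mean $\bar x=\frac1n\sum_i x_i$ and the quantities
$$q=\frac1n\sum_i x_i^2,\qquad \Delta=q-\bar x^2,\qquad y=\frac{n}{n-1}\Delta .$$
Equivalently, $y$ is the average of $\frac12(x_i-x_j)^2$ over pairs of distinct agents. Averages over an empty system are $0$, and $y=0$ when $n\le1$. The first lemma uses the argument of [1, Lemma 1].

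**Lemma 1.** *For a fixed schedule, the matrix $C_{ij}=\mathbb E[x_i(t)x_j(t)]/\sigma^2$ has non-negative entries and row sums at most $1$.*

*Proof.* Write $x(t)=W\xi$, where $\xi$ lists the entry values and $W$ is independent of $\xi$. A gossip step averages two rows of $W$, a departure deletes a row, and an arrival adds a row and a column sharing a single $1$. Hence $W$ is non-negative, with row and column sums at most $1$. The claim follows from $C=\mathbb E[WW^\top]$. ∎

### 2.3 Expected effect of the events

The next lemma restates [1, Lemmas 2–4] in the coordinates $(q,y)$. Expectations are conditional on the state before the event.

**Lemma 2.**

*(a) A gossip step among $n$ agents gives $\mathbb Eq^+=q-\frac{n-1}{n^2}y$ and $\mathbb Ey^+=(1-\frac1n)y$.*

*(b) An arrival bringing the size to $n$ gives $\mathbb Eq^+=\frac{(n-1)q+\sigma^2}{n}$ and, if $n\ge2$, $\mathbb Ey^+=\frac{(n-2)y+q+\sigma^2}{n}$.*

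*(c) A uniform departure leaving $n$ agents gives $\mathbb Eq^+=q$ if $n\ge1$, and $\mathbb Ey^+=y$ if $n\ge2$.*

*Proof.* A gossip step preserves $\bar x$ and lowers $q$ by $(x_i-x_j)^2/(2n)$, whose mean is $\Delta/n$. After an arrival, a fraction $2/n$ of the pairs contains the newcomer, and these pairs contribute $(q+\sigma^2)/2$ on average. After a uniform departure, a uniform remaining agent or pair is a uniform agent or pair of the previous system. ∎

## 3 The descriptor ODE without contraction

### 3.1 General model

Let $E$ be a standard Borel state space with a measurable size $n:E\to\mathbb N$. There are countably many event types $\epsilon$. Type $\epsilon$ occurs at rate $\lambda_\epsilon>0$ while the size is $s_\epsilon$. It moves the state, according to a Markov kernel $K_\epsilon$, to a state of size $a_\epsilon$.

For this to define a jump process $S(t)$, we need $\lambda_j:=\sum_{\epsilon:s_\epsilon=j}\lambda_\epsilon<\infty$ for each $j$. Explosion is allowed, and we set $n(t)=\infty$ from the explosion time on.

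A vector of descriptors is a measurable map $f:E\to\mathbb R^d$ such that, on the states of size $s_\epsilon$, $K_\epsilon\|f\|$ is finite and
$$K_\epsilon f=A_\epsilon f+b_\epsilon. \tag{3}$$
The matrices $A_\epsilon$ and vectors $b_\epsilon$ are arbitrary. Writing $\mathbb E[Z;\Omega']$ for $\mathbb E[Z\mathbf 1_{\Omega'}]$, we define
$$\pi_j(t)=\mathbb P(n(t)=j),\qquad M_j(t)=\mathbb E[f(S(t));\,n(t)=j],$$
$$J_\epsilon(t)=\mathbb E[K_\epsilon f(S(t));\,n(t)=s_\epsilon].$$
In the notation of [1], $M_j=F_j\pi_j$.

### 3.2 General results

Our standing assumption only says that the unknowns are defined at one time.

**Assumption 1.** *There is a $T>0$ such that $\mathbb E[\|f(S(T))\|;\,n(T)=j]<\infty$ for every $j\in\mathbb N$.*

**Theorem 1.** *Suppose that (3) and Assumption 1 hold.*

*(a) Each $M_j$ is well defined and absolutely continuous on $[0,T]$. For almost every $t\in[0,T]$,*
$$\frac{d}{dt}M_j=\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon\big(A_\epsilon M_{s_\epsilon}+b_\epsilon\pi_{s_\epsilon}\big)-\lambda_jM_j, \tag{4}$$
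*and the series converges absolutely.*

*(b) The function $M_j$ is continuously differentiable on $[0,T)$, and (4) holds at every $t\in[0,T)$, under either of the conditions*
$$\mathbb E\big[\lambda_{n(0)}\|f(S(T))\|;\,n(T)=j\big]<\infty, \tag{5}$$
$$\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon\sup_{t\le T'}\|J_\epsilon(t)\|<\infty\quad\text{for all }T'<T. \tag{6}$$
*Condition (5) is automatic if $n(0)$ is bounded. Condition (6) is automatic if finitely many event types lead to $j$.*

*(c) If $n(0)$ is bounded and $\sum_j(1+\lambda_j)\,\mathbb E[\|f(S(T))\|;\,n(T)=j]<\infty$, then $t\mapsto(M_j(t))_j$ is continuously differentiable from $[0,T)$ to $\ell^1$. In particular, (4) can be summed against any bounded weights.*

*If (3) holds only with a coordinate-wise $\le$, the same regularity holds, and (4) holds with $\le$ and a possibly infinite right-hand side.*

The proof is in Appendix A.

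**Remark 1.** Theorem 1 contains Theorem 1 and Corollary 1 of [1]. Under their contraction and initial assumptions, the conditional expectations of $\|f\|$ given the size are uniformly bounded [1, Appendix C.1]. Assumption 1 then holds for every $T$, and the $J_\epsilon$ are uniformly bounded. Thus (6) follows from $\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon<\infty$, and rates at distance two play no role. Under their additional Assumption 5, and for bounded $n(0)$, part (c) applies as well.

The weight $\lambda_{n(0)}$ in (5) has the right order of growth.

**Proposition 1.** *Let $\phi:\mathbb R_+\to\mathbb R_+$ satisfy $\phi(\rho)/\rho\to0$ as $\rho\to\infty$. There is a non-explosive system with $f\equiv1$ and $\mathbb E\phi(\lambda_{n(0)})<\infty$ for which $M_0$ is not differentiable at $t=1$.*

*Proof.* For $i\ge1$, choose $\rho_i\ge i2^i$ with $\phi(\rho_i)\le2^{-i}\rho_i$, and an integer $L_i\ge2\rho_i^2$. Make size $0$ absorbing, and arrange the other sizes in disjoint directed paths leading to $0$. Path $i$ has a first size with exit rate $\rho_i$, followed by $L_i$ sizes with exit rate $L_i$. Start at the head of path $i$ with probability $i/\rho_i$, and at $0$ with the remaining probability. Then $\mathbb E\phi(\lambda_{n(0)})\le\phi(0)+\sum_i i2^{-i}<\infty$.

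On path $i$, the first step takes at most $1/\rho_i$ with probability greater than $1/2$. The total duration of the other steps has mean $1$ and variance $1/L_i$. By Chebyshev's inequality it is within $1/\rho_i$ of $1$ with probability at least $1/2$. Therefore
$$\frac{M_0(1+2/\rho_i)-M_0(1-2/\rho_i)}{4/\rho_i}\ge\frac{i}{16}\longrightarrow\infty.\qquad∎$$

## 4 Applications to gossip

### 4.1 Systems with an arbitrary schedule

When departures are not uniform, Lemma 2(c) fails and $(q,y)$ no longer evolves autonomously. We instead attach to each agent a number $v_i$, determined by the schedule alone:
$$v_i(\alpha_i)=1,\qquad \dot v_i=g(t)\Big(-\frac32v_i+\frac12\bar v\Big),\qquad \bar v=\frac1{n}\sum_{k\in\mathcal N}v_k. \tag{7}$$

**Theorem 2.** *For every oblivious schedule and every $t$ with $n(t)\ge1$, we have $0\le\bar v(t)\le1$ and*
$$\Big(1-\frac1{n(t)}\Big)\bar v(t)\,\sigma^2\le\mathbb E\big[\Delta(t)\mid\text{schedule}\big]\le\bar v(t)\,\sigma^2. \tag{8}$$
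*For each value $n(t)\ge2$, neither the factor $1-1/n(t)$ nor the factor $1$ can be improved.*

The proof, in Appendix B, follows the disagreement within every subset of agents. The accuracy of (8) depends only on the current size, however small the system was earlier.

For uniform departures, the bounds can be expressed through the ages of the agents. Let
$$\theta(t)=\frac1{n(t)}\sum_{i\in\mathcal N(t)}\exp\Big(-\int_{\alpha_i}^tg(u)\,du\Big).$$

**Corollary 1.** *If departures are uniform and $n(t)\ge1$, then*
$$\Big(1-\frac1{n(t)}\Big)\mathbb E[\theta(t)\mid\mathcal T]\le\frac{\mathbb E[\Delta(t)\mid\mathcal T]}{\sigma^2}\le\mathbb E[\theta(t)\mid\mathcal T].$$

*Proof.* Let $z$ be either $\bar v$ or $\theta$. Both start from the same value and satisfy $\dot z=-gz$ between changes of $\mathcal N$. An arrival among $n$ agents maps $z$ to $(nz+1)/(n+1)$. Since $z$ is an average over the agents, a uniform departure preserves its conditional mean, unless it empties the system and sets $z=0$. Hence $\mathbb E[\bar v\mid\mathcal T]=\mathbb E[\theta\mid\mathcal T]$, and (8) applies. ∎

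### 4.2 Systems with Poisson arrivals and exponential lifetimes

Consider the model of [1, Section 4.2]. Arrivals have rate $\lambda_a$, uniform departures have rate $n\lambda_d$, and $g\equiv\lambda_g$. Equivalently, lifetimes are independent and exponential with rate $\lambda_d$. The initial size has an arbitrary law, with generating function $G$.

We begin with finite times. Let
$$p=e^{-\lambda_dt},\qquad \nu_t=\lambda_a\int_0^te^{-\lambda_da}\,da,\qquad \omega_t=\lambda_a\int_0^te^{-(\lambda_d+\lambda_g)a}\,da,$$
$$H_t(z)=e^{-\nu_t(1-z)}\Big(\omega_t\,G(1-p+pz)+pe^{-\lambda_gt}\,G'(1-p+pz)\Big).$$

**Corollary 2.** *For all $\lambda_a,\lambda_d,\lambda_g\ge0$ and $t\ge0$,*
$$\int_0^1(1+\ln z)H_t(z)\,dz\le\frac{\mathbb E\Delta(t)}{\sigma^2}\le\int_0^1H_t(z)\,dz.$$

*Proof.* The surviving initial agents have age $t$, and their number has generating function $G(1-p+pz)$. Independently, the ages of the other agents present form a Poisson process of intensity $\lambda_ae^{-\lambda_da}$ on $[0,t]$. It follows that $H_t(z)=\mathbb E[nz^{n-1}\theta]$ at time $t$. For $n\ge1$ we have $\int_0^1nz^{n-1}dz=1$ and $\int_0^1nz^{n-1}\ln z\,dz=-1/n$, so Corollary 1 gives the result. ∎

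For an initially empty system with $\lambda_a>0$, the upper bound equals $(1-e^{-\nu_t})\omega_t/\nu_t$. If $\lambda_d>0$, it tends to $(1-e^{-\bar n})/(1+\gamma)$, the expression suggested in [1]. If $\lambda_d=0$ and $\lambda_g>0$, the two bounds give $\mathbb E\Delta(t)\sim\sigma^2/(\lambda_gt)$.

We now determine the limit exactly. For $k\ge0$, define
$$c_k=\bar n\Big(1+\frac{\gamma}{(k+1)(k+\gamma+2)}\Big)$$
and the continued fraction
$$r_k=\cfrac{c_k}{c_k+k+2-\cfrac{(k+1)\,c_{k+1}}{c_{k+1}+k+3-\cfrac{(k+2)\,c_{k+2}}{c_{k+2}+k+4-\cdots}}}. \tag{9}$$

**Theorem 3.** *Let $\lambda_a,\lambda_d>0$ and $\lambda_g\ge0$. The continued fractions (9) converge to numbers in $(0,1]$. For every law of $n(0)$,*
$$\lim_{t\to\infty}\mathbb E\Delta(t)=\frac{\bar n\,\sigma^2}{1+\gamma}\sum_{k=0}^\infty r_0r_1\cdots r_k\int_0^1(1-s)s^ke^{-\bar ns}\,ds. \tag{10}$$
*This limit satisfies (2).*

The proof is in Appendix C. For $\bar n=20$, the value simulated in [1], the limit lies between $0.98B$ and $B$ for every $\gamma$. As $\bar n\to\infty$, (2) gives, uniformly in $\gamma$,
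$$\lim_{t\to\infty}\mathbb E\Delta(t)=\frac{\sigma^2}{1+\gamma}\Big(1-\frac{2+\gamma}{2(1+\gamma)\bar n}+O(\bar n^{-2})\Big).$$

### 4.3 Systems with non-uniform departures

Theorem 2 also shows how the choice of the leaving agents affects the disagreement.

**Theorem 4.** *Let $g\equiv\lambda_g>0$.*

*(a) Suppose that the system starts empty, arrivals are Poisson with rate $\lambda_a>0$, and lifetimes are i.i.d. copies of a positive variable $L$ with finite mean, independent of the arrivals. Put $\bar n=\lambda_a\mathbb EL$, $\gamma=\lambda_g\mathbb EL$ and $\beta=1-\mathbb Ee^{-3\lambda_gL/2}$. Then*
$$\limsup_{t\to\infty}\Big|\frac{\mathbb E\Delta(t)}{\sigma^2}-\frac{3\beta}{3\gamma+\beta}\Big|\le\frac4{\sqrt{\bar n}}.$$

*(b) For every timeline and every $t$, the quantity $\bar v(t)$ is largest when the oldest agent always leaves, and smallest when the newest always leaves.*

*(c) Take the random timeline of Section 4.2 with $\lambda_d>0$, and let $\bar n\to\infty$ with $\lambda_d$ and $\lambda_g$ fixed. Then, with $\beta_0=1-e^{-3\gamma/2}$,*
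$$\limsup_{t\to\infty}\ \sup\mathbb E\Delta(t)\longrightarrow\frac{3\beta_0}{3\gamma+\beta_0}\,\sigma^2,$$
*where the supremum is over all oblivious choices of the leaving agents.*

The proof is in Appendix D. For exponential lifetimes, the expression in (a) reduces to $1/(1+\gamma)$. When $\gamma=1$, the large-population disagreement is $0.5\,\sigma^2$ under uniform departures and about $0.617\,\sigma^2$ in the worst case.

## 5 Conclusions

The descriptor ODE requires neither positivity nor contraction. For all-to-all gossip with any oblivious schedule, the linear system (7) determines the expected disagreement within a factor $1-1/n$. In the varying-size model of [1], the limit is given exactly by (10).

Our gossip results do not cover departures that depend on the agents' values, or interactions restricted to a graph. They also concern the expectation of the disagreement only, and its distribution remains to be described.

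## Appendix A. Proof of Theorem 1

For a measurable $h\ge0$, let $m^h_{ij}(t)=\mathbb E[h(S(t));\,n(0)=i,\,n(t)=j]$ and $m_j^h=\sum_im_{ij}^h$. We use two facts, both valid in $[0,\infty]$.

The first is the last-jump equation [8], [9, Theorem 4]:
$$m_j^h(t)=e^{-\lambda_jt}m_j^h(0)+\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon\int_0^te^{-\lambda_j(t-u)}\,m_{s_\epsilon}^{K_\epsilon h}(u)\,du. \tag{11}$$
It also holds with the initial size $i$ fixed. To obtain it, note that on $\{n(t)=j\}$ finitely many events have occurred. Given the past up to the $k$-th event, the next event has type $\epsilon$ and time in $du$ with probability $\lambda_\epsilon\,du$ times the probability of still waiting at size $s_\epsilon$ at time $u$. It is the last event before $t$ with probability $e^{-\lambda_j(t-u)}$. Summing over $k\ge0$ and adding the case of no event gives (11).

The second fact is
$$m_{ij}^h(t+s)\ge e^{-\lambda_is}\,m_{ij}^h(t). \tag{12}$$
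It follows by keeping only the trajectories with no event in $[0,s]$.

### A.1 Absolute continuity

By (11), $e^{\lambda_jt}m_j^h(t)$ is non-decreasing and
$$\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon\int_0^Tm_{s_\epsilon}^{K_\epsilon h}(u)\,du\le e^{\lambda_jT}m_j^h(T), \tag{13}$$
and the same holds with $i$ fixed.

Let $\varphi$ be a real function with $m_j^{|\varphi|}(T)<\infty$. Applying (11) to its positive and negative parts shows that $m_j^\varphi$ is well defined and absolutely continuous on $[0,T]$, with
$$m_j^\varphi(t)-m_j^\varphi(0)=\int_0^t\Big(\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon m_{s_\epsilon}^{K_\epsilon\varphi}(u)-\lambda_jm_j^\varphi(u)\Big)du. \tag{14}$$
By (13), the series converges absolutely for almost every $u$. Taking the coordinates of $f$ for $\varphi$ gives
$$M_j'=\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon J_\epsilon-\lambda_jM_j\quad\text{almost everywhere}. \tag{15}$$
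Since $J_\epsilon=A_\epsilon M_{s_\epsilon}+b_\epsilon\pi_{s_\epsilon}$ by (3), part (a) follows.

This substitution is the only use of the equality in (3). The inequality version therefore follows by comparing the two series term by term.

### A.2 Differentiability at every time

From now on $h=\|f\|$. By (13), $m_{s_\epsilon}^{K_\epsilon h}(u)$ is finite for times $u$ arbitrarily close to $T$. As $\|K_\epsilon f\|\le K_\epsilon h$, Section A.1 applies to the coordinates of $K_\epsilon f$, at size $s_\epsilon$ and with horizon $u$. Thus each $J_\epsilon$ is continuous on $[0,T)$. In particular, (6) holds whenever its sum has finitely many terms.

Under (6), the right-hand side of (15) is continuous by the Weierstrass test, and (14) proves (b).

It remains to deduce (6) from (5). Let $0<\tau<T$ and $t\le T-\tau$. Integrate (12), written for $K_\epsilon h$, over $s\in[0,\tau]$. Since $\int_0^\tau e^{-\lambda_is}ds\ge(\lambda_i+1/\tau)^{-1}$, we obtain
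$$\sup_{t\le T-\tau}\|J_\epsilon(t)\|\le\sum_i\Big(\lambda_i+\frac1\tau\Big)\int_0^Tm_{i,s_\epsilon}^{K_\epsilon h}(u)\,du. \tag{16}$$
Together with (13), this yields
$$\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon\sup_{t\le T-\tau}\|J_\epsilon(t)\|\le e^{\lambda_jT}\sum_i\Big(\lambda_i+\frac1\tau\Big)m_{ij}^h(T),$$
which is finite by (5) and Assumption 1.

### A.3 Differentiability of the whole sequence

Let $\Lambda$ bound $\lambda_{n(0)}$. By (12), $m_j^h(t)\le e^{\Lambda T}m_j^h(T)$ on $[0,T]$. Equation (14) with $\varphi=h$ then gives
$$\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon\int_0^Tm_{s_\epsilon}^{K_\epsilon h}(u)\,du\le\big(1+\lambda_jTe^{\Lambda T}\big)m_j^h(T).$$
Using (15) and (16), we conclude that
$$\sup_{t\le T-\tau}\big(\|M_j(t)\|+\|M_j'(t)\|\big)\le K(1+\lambda_j)\,m_j^h(T),$$
with a constant $K$ independent of $j$. The right-hand side is summable by hypothesis, and dominated convergence proves (c). ∎

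## Appendix B. Proof of Theorem 2

We use the usual *comparison principle*. If a matrix $P$ has non-negative off-diagonal entries, then $e^{tP}$ is non-negative for $t\ge0$. Hence $\dot z\ge Pz$ and $z(t_0)\ge0$ imply $z(t)\ge0$ for $t\ge t_0$. Applied to $v$ and to $\mathbf 1-v$, this gives $0\le v_i\le1$.

Fix the schedule and take $\sigma=1$. Let $D_{ij}=\mathbb E(x_i-x_j)^2$. For a set $I\subseteq\mathcal N$ of $m\ge1$ agents with mean value $\bar x_I$, let
$$\Phi_I=\mathbb E\sum_{i\in I}(x_i-\bar x_I)^2=\frac1m\sum_{\{i,j\}\subseteq I}D_{ij},\qquad V_I=\sum_{i\in I}v_i.$$
We show that at all times, for all present agents and all such sets,
$$C_{ii}\ge v_i,\qquad D_{ij}\ge v_i+v_j\quad(i\ne j),\qquad \Phi_I\le V_I. \tag{17}$$
Since $\mathbb E\Delta=\Phi_{\mathcal N}/n$, the last two inequalities imply (8).

### B.1 Arrivals and departures

Treat the initial agents as successive arrivals into an empty system, for which (17) is vacuous. A departure only removes inequalities from (17).

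When agent $k$ arrives, $C_{kk}=v_k=1$, $\Phi_{\{k\}}=0$, and $D_{ik}=C_{ii}+1\ge v_i+v_k$. For a set $I$ of $m$ earlier agents, Lemma 1 gives $\mathbb E\bar x_I^2\le1/m$. Therefore
$$\Phi_{I\cup\{k\}}=\Phi_I+\frac m{m+1}\mathbb E(x_k-\bar x_I)^2\le V_I+\frac m{m+1}\Big(1+\frac1m\Big)=V_{I\cup\{k\}}.$$

### B.2 Gossip preserves the lower bounds

Between changes of $\mathcal N$, each pair of distinct agents is averaged at rate $2g/n$. Hence
$$\dot C_{ii}=\frac{2g}n\sum_k\mathbb E\Big[\frac{(x_i+x_k)^2}4-x_i^2\Big]=g\Big(-\frac32C_{ii}+\frac1{2n}\sum_kC_{kk}+\frac1n\sum_kC_{ik}\Big).$$
The last sum is non-negative by Lemma 1. Comparison with (7) thus preserves $C_{ii}\ge v_i$.

Averaging $i$ and $j$ cancels $x_i-x_j$. For $k\ne i,j$ we have
$$\Big(\frac{x_i+x_k}2-x_j\Big)^2=\frac12(x_i-x_j)^2+\frac12(x_k-x_j)^2-\frac14(x_i-x_k)^2.$$
Adding the contributions of the pairs $\{i,j\}$, $\{i,k\}$ and $\{j,k\}$ gives
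$$\dot D_{ij}=g\Big(-\frac{2(n-1)}nD_{ij}+\frac1{2n}\sum_{k\ne i,j}(D_{ik}+D_{jk})\Big). \tag{18}$$
If each $D_{ij}$ is replaced by $v_i+v_j$, the right-hand side becomes $g\big(-\frac32(v_i+v_j)+\bar v\big)=\dot v_i+\dot v_j$. So $(v_i+v_j)_{i\ne j}$ solves the same system, and comparison preserves $D_{ij}\ge v_i+v_j$.

### B.3 Gossip preserves the upper bounds

Sum (18) over the pairs in $I$. In the resulting double sum, each pair inside $I$ appears $2(m-2)$ times, and each pair with exactly one element in $I$ appears $m-1$ times. For $k\notin I$ we also have
$$\sum_{i\in I}D_{ik}=(m+1)\Phi_{I\cup\{k\}}-m\Phi_I.$$
It follows that
$$\dot\Phi_I=g\bigg[-\Big(2-\frac mn+\frac{(m-1)(n-m)}{2n}\Big)\Phi_I+\frac{m^2-1}{2nm}\sum_{k\notin I}\Phi_{I\cup\{k\}}\bigg]. \tag{19}$$
This holds trivially for $m=1$, and its off-diagonal coefficients are non-negative.

Now replace $\Phi$ by $V$ in the bracket. Since $\sum_{k\notin I}V_{I\cup\{k\}}=(n-m)V_I+V_{\mathcal N\setminus I}$, with $V_\emptyset=0$, the bracket becomes
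$$\Big(-\frac32+\frac m{2n}\Big)V_I+\frac m{2n}V_{\mathcal N\setminus I}-\frac{(n-m)V_I+V_{\mathcal N\setminus I}}{2nm}.$$
By (7), $g$ times the first two terms equals $\dot V_I$. The last term is non-positive. Thus $V$ is a supersolution of (19), and comparison preserves $\Phi_I\le V_I$. This proves (17).

### B.4 Optimality

The lower bound in (8) is an equality at $t=0$.

For the upper bound, let $n-1$ initial agents gossip at constant intensity $g>0$, and let one more agent arrive at time $t$. Just before this arrival, $\Phi_{\mathcal N}=(n-2)e^{-gt}$ and $\mathbb E\bar x^2=1/(n-1)$. Hence
$$n\,\mathbb E\Delta(t)=1+(n-2)e^{-gt},\qquad n\,\bar v(t)=1+(n-1)e^{-gt}.$$
The ratio tends to $1$ as $t\to\infty$. ∎

## Appendix C. Proof of Theorem 3

Rescale so that $\sigma=\lambda_d=1$, and write $\nu=\bar n$.

### C.1 Stationary equations

The size is a positive recurrent birth–death chain with limit law $\pi_n^*=e^{-\nu}\nu^n/n!$. Let $Z(t)=\mathbb E[(q(t),y(t))\mid\mathcal T]$, which lies in $[0,1]^2$ by Lemma 1. The process $(n(t),Z(t))$ is right-continuous and regenerates whenever the system empties. The first such time is almost surely finite, and the cycle length has a density and a finite mean.

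A right-continuous, possibly delayed, regenerative process in a metric space with non-lattice cycles of finite mean converges in distribution [13, Theorem VI.1.2]. Hence, for $f=(q,y)$, each $M_n(t)$ converges to some $\pi_n^*(q_n,y_n)$ with $q_n,y_n\in[0,1]$, and
$$\Delta^*:=\lim_{t\to\infty}\mathbb E\Delta(t)=\sum_{n\ge2}\pi_n^*\,\frac{n-1}n\,y_n. \tag{20}$$

At most three event types lead to each size, so Theorem 1(b) applies with the maps of Lemma 2. The right-hand side of (4) converges, and its limit is $0$ because $M_n$ is bounded. Dividing by $\pi_n^*$ gives
$$(n-1)q_{n-1}+1+\nu q_{n+1}-(\nu+n)q_n-\gamma\tfrac{n-1}ny_n=0\qquad(n\ge1), \tag{21}$$
$$(n-2)y_{n-1}+q_{n-1}+1+\nu y_{n+1}-(\nu+n+\gamma)y_n=0\qquad(n\ge2). \tag{22}$$

### C.2 Reduction to a scalar recurrence

To a sequence $(h_m)_{m\ge0}$ of at most polynomial growth, associate the entire function
$$\hat h(s)=e^{-\nu(1-s)}\sum_{m\ge0}\frac{\nu^m(1-s)^m}{m!}h_m.$$
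The sequences $h_{m+1}$, $mh_{m-1}$ and $mh_m$ have the respective transforms
$$\hat h-\hat h'/\nu,\qquad \nu(1-s)\hat h,\qquad (1-s)(\nu\hat h-\hat h').$$
In particular, $\nu(h_{m+1}-h_m)+m(h_{m-1}-h_m)$ has transform $-s\hat h'$.

Let $Q$, $Y$ and $U$ be the transforms of $q_{m+1}$, $y_{m+2}$ and $y_{m+2}/(m+2)$. Equation (21) with $n=m+1$ and equation (22) with $n=m+2$ become
$$sQ'+Q=1-\gamma\nu(1-s)U,\qquad sY'+(\gamma+2)Y=1+Q.$$
Moreover, $Y=(1-s)(\nu U-U')+2U$.

Let $Q_k,Y_k,u_k$ be the Taylor coefficients at $s=0$, and set $u_{-1}=0$. Then
$$(k+1)Q_k=\mathbf 1_{k=0}-\gamma\nu(u_k-u_{k-1}),\qquad (k+\gamma+2)Y_k=\mathbf 1_{k=0}+Q_k,$$
$$Y_k=\nu(u_k-u_{k-1})+(k+1)(u_k-u_{k+1})+u_k.$$
Eliminating $Q_k$ and $Y_k$ yields
$$c_k(u_k-u_{k-1})+(k+1)(u_k-u_{k+1})+u_k=\frac{2}{\gamma+2}\mathbf 1_{k=0}.$$
Set $w_k=\nu(1+\gamma)u_k$ for $k\ge0$, and $w_{-1}=1$. As $c_0=2\nu(1+\gamma)/(\gamma+2)$, the recurrence becomes
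$$c_k(w_k-w_{k-1})+(k+1)(w_k-w_{k+1})+w_k=0\qquad(k\ge0). \tag{23}$$
Also $w_k\to0$, because $U$ is entire.

Finally, we use $\int_0^1(1-s)^{m+1}ds=1/(m+2)$ to rewrite (20) as
$$\Delta^*=\nu^2e^{-\nu}\sum_{m\ge0}\frac{\nu^m}{m!}\frac{y_{m+2}}{(m+2)^2}=\frac{\nu}{1+\gamma}\int_0^1(1-s)e^{-\nu s}\sum_{k\ge0}w_ks^k\,ds. \tag{24}$$

### C.3 Solution of the recurrence

If some $w_k$ were negative, the sequence would attain a negative minimum, and the left-hand side of (23) would be negative there. So $w\ge0$. Then $(c_k+k+2)w_k\ge c_kw_{k-1}$, which shows that $w>0$.

If $w_k>w_{k-1}$ for some $k\ge0$, then (23) gives $w_{k+1}>w_k$, and so on. This contradicts $w_k\to0$, so $w$ is non-increasing. The ratios $\tilde r_k=w_k/w_{k-1}$ therefore lie in $(0,1]$, and
$$\tilde r_k=\frac{c_k}{c_k+k+2-(k+1)\tilde r_{k+1}}. \tag{25}$$

The convergents $r_k^{(N)}$ of (9) are obtained by running (25) downwards from $r_{N+1}^{(N)}=0$. They lie in $(0,1]$ for $k\le N$. The products $w_k^{(N)}=r_0^{(N)}\cdots r_k^{(N)}$ satisfy (23) for $0\le k\le N$, with $w_{-1}^{(N)}=1$ and $w_{N+1}^{(N)}=0$.

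The difference $e=w-w^{(N)}$ thus obeys $(c_k+k+2)e_k=c_ke_{k-1}+(k+1)e_{k+1}$ for $0\le k\le N$. A non-zero maximum of $|e|$ on $\{-1,\dots,N+1\}$ can only be attained at $N+1$, so $|e_k|\le w_{N+1}\to0$. Consequently (9) converges, $r_k=\tilde r_k$ and $w_k=r_0\cdots r_k$. Equation (24) is then (10).

### C.4 Closed-form bounds

By (25), $0\le1-r_1\le3/(c_1+3)\le3/\nu$. Since $r_0=c_0/(c_0+1+(1-r_1))$ and $c_0\ge\nu$,
$$\Big(1-\frac3{\nu^2}\Big)\frac{c_0}{c_0+1}\le r_0\le\frac{c_0}{c_0+1}.$$
Next, $(1-s)\sum_kw_ks^k=w_0-\sum_{k\ge1}(w_{k-1}-w_k)s^k$. The differences are non-negative. The first equals $r_0(1-r_1)$, and the others sum to $w_1\le r_0$. Hence, for $s\in[0,1]$,
$$r_0\Big(1-\frac{3s}\nu-s^2\Big)\le(1-s)\sum_kw_ks^k\le r_0.$$
The density $\nu e^{-\nu s}/(1-e^{-\nu})$ on $[0,1]$ is that of an exponential variable conditioned to be at most $1$. Its first two moments are thus at most $1/\nu$ and $2/\nu^2$. By (24),
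$$\Big(1-\frac5{\nu^2}\Big)\frac{1-e^{-\nu}}{1+\gamma}\,r_0\le\Delta^*\le\frac{1-e^{-\nu}}{1+\gamma}\,r_0.$$
Since $B=\frac{1-e^{-\nu}}{1+\gamma}\cdot\frac{c_0}{c_0+1}$, the upper bound in (2) follows. For $\nu^2>8$, the lower bound follows by multiplying the two lower estimates. For $\nu^2\le8$ it is trivial. ∎

## Appendix D. Proof of Theorem 4

Let $\sigma=1$, $\kappa=3\lambda_g/2$ and $\psi(t)=\frac1{n(t)}\sum_{i\in\mathcal N(t)}e^{-\kappa(t-\alpha_i)}$.

**Lemma 3.** *For every random schedule with $g\equiv\lambda_g>0$ and every constant $\psi^*\in[0,1]$,*
$$\limsup_{t\to\infty}\Big|\mathbb E\Delta(t)-\frac{3\psi^*}{2+\psi^*}\Big|\le\frac94\limsup_{t\to\infty}\mathbb E|\psi(t)-\psi^*|+\limsup_{t\to\infty}\mathbb E\Big[\frac1{n(t)};\,n(t)\ge1\Big].$$

*Proof.* The number $v^*=3\psi^*/(2+\psi^*)$ satisfies $v^*=\psi^*+\frac13(1-\psi^*)v^*$. Put $z=\bar v-v^*$, so that $|z|\le1$. By (7),
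$$v_i(t)=e^{-\kappa(t-\alpha_i)}+\frac\kappa3\int_0^{t-\alpha_i}e^{-\kappa s}\,\bar v(t-s)\,ds.$$
If $n(t)\ge1$, averaging over the agents gives
$$z(t)=\Big(1-\frac{v^*}3\Big)(\psi(t)-\psi^*)+\frac\kappa{3n(t)}\sum_{i\in\mathcal N(t)}\int_0^{t-\alpha_i}e^{-\kappa s}z(t-s)\,ds.$$
If $n(t)=0$, then $|z(t)|=v^*\le\frac32\psi^*$. In both cases,
$$|z(t)|\le\frac32|\psi(t)-\psi^*|+\frac\kappa3\int_0^te^{-\kappa s}|z(t-s)|\,ds.$$
The kernel has mass at most $1/3$. Taking expectations and upper limits gives $\limsup\mathbb E|z|\le\frac94\limsup\mathbb E|\psi-\psi^*|$. By Theorem 2, $|\mathbb E\Delta-\mathbb E\bar v|\le\mathbb E[1/n;\,n\ge1]$, which completes the proof. ∎

### D.1 General lifetimes

The ages at time $t$ form a Poisson process of intensity $\lambda_a\mathbb P(L>a)$ on $[0,t]$. Thus $n(t)$ converges in law to a Poisson variable $N$ of mean $\bar n$. Given $n(t)=k\ge1$, $\psi(t)$ is an average of $k$ i.i.d. variables in $[0,1]$. Their common mean tends to
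$$\psi^*=\frac1{\mathbb EL}\int_0^\infty e^{-\kappa a}\,\mathbb P(L>a)\,da=\frac{2\beta}{3\gamma},$$
and the standard deviation of their average is at most $1/(2\sqrt k)\le(k+1)^{-1/2}$. Including the case $k=0$, we get
$$\limsup_{t\to\infty}\mathbb E|\psi(t)-\psi^*|\le\mathbb E(N+1)^{-1/2}\le\bar n^{-1/2},$$
by Jensen's inequality and $\mathbb E(N+1)^{-1}\le1/\bar n$. Also $\mathbb E[1/N;\,N\ge1]\le\min(1,2/\bar n)\le\sqrt{2/\bar n}$.

Since $3\psi^*/(2+\psi^*)=3\beta/(3\gamma+\beta)$ and $\frac94+\sqrt2<4$, Lemma 3 proves (a).

### D.2 Extremal departures

List the agents from oldest to newest. The vector $v$ is then non-decreasing. Indeed, a newcomer enters with the maximal value $1$, and $\frac d{dt}(v_i-v_j)=-\kappa(v_i-v_j)$ preserves order.

Consider two systems with the same timeline, in the first of which the oldest agent always leaves. We claim that the first vector dominates the second coordinate-wise. Domination is preserved by (7), through the comparison principle, and by arrivals, which append a $1$ to both vectors. It is also preserved by departures, because deleting the first coordinate of a non-decreasing vector leaves a vector at least as large as deleting any other coordinate.

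Deleting the last coordinate leaves the smallest vector, so the same argument applies to the newest agent. This proves (b).

### D.3 Worst-case limit

Rescale so that $\lambda_d=1$. By (b) and Theorem 2, the supremum in (c) exceeds the value for oldest-first departures by at most $\mathbb E[1/n(t);\,n(t)\ge1]$. The limit of this quantity is at most $2/\bar n$, so it suffices to treat oldest-first departures.

Under this rule, the agents present are the last $n(t)$ to have arrived. Extend the Poisson arrival process to negative times, and let $T_k$ be the time elapsed at $t$ since its $k$-th most recent point. The joint law of the $T_k$ does not depend on $t$, and $T_k$ has mean $k/\bar n$ and variance $k/\bar n^2$. Since $n(t)$ is tight while the number of arrivals diverges, the ages are $T_1,\dots,T_{n(t)}$ with probability tending to $1$ as $t\to\infty$.

On that event, with $m=\lceil\bar n\rceil$,
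$$\Big|\psi(t)-\frac1m\sum_{k=1}^me^{-\kappa T_k}\Big|\le\min\Big(1,\frac{|n(t)-m|}m\Big).$$
The expectation of the right-hand side vanishes when $t\to\infty$ and then $\bar n\to\infty$.

Finally, $\mathbb E|e^{-\kappa T_k}-e^{-\kappa k/\bar n}|\le\kappa\sqrt k/\bar n$. Hence $\frac1m\sum_{k\le m}e^{-\kappa T_k}$ converges in $L^1$, as $\bar n\to\infty$, to $\int_0^1e^{-\kappa a}da=2\beta_0/(3\gamma)$. Lemma 3 with this value of $\psi^*$ proves (c). ∎
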